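# Optimization with an almost linear number of comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parametric search uses algorithms that reach the objective vector only through linear operations and comparisons, and its cost is governed by the number of comparisons. We prove that if linear optimization over a 0/1 polytope in $\mathbb R^n$ is solvable in polynomial time, then it is also solvable, for arbitrary real objectives, by a randomized strongly polynomial algorithm of this kind that makes $O(n\log^7 n)$ comparisons and is correct with probability at least $2/3$. This is optimal up to the logarithmic factors. The result extends to integer polytopes in $[-\Delta,\Delta]^n$ given by an optimization oracle, with a bound almost linear in $n\log(2n\Delta)$.

## 1 Introduction

It often happens that a function $wx$ has to be maximized over a polytope although $w$ is not known explicitly. We can only ask for the sign of $aw$ for vectors $a$ of our choice, and each question is expensive. This is the situation in Megiddo's parametric search [14], where every question is answered by solving another optimization problem. An algorithm that uses $w$ only in this way is called *linear in $w$*, and the questions are its *comparisons*.

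Sharpening a result of Norton, Plotkin and Tardos [16], Jüttner proved the following theorem, which we state in dual form.

**Theorem 1.1.** [9] *Suppose that $\max\{wx: Ax\le b\}$ and its dual are solved by an algorithm that is linear in $w$, runs in time $T$ and makes $q$ comparisons. Then, for fixed $k$, the problem with $k$ additional constraints is solvable in time $O(Tq^k)$.*

He also remarked that most combinatorial problems with a strongly polynomial algorithm have a linear one. This raises the question of how small $q$ can be made while $T$ stays polynomial.

For 0/1 polytopes, the rounding method of Frank and Tardos [5] turns any polynomial algorithm into a strongly polynomial one, and it can be carried out by comparisons. However, it needs up to $n$ rounds, each of which reads many digits of every remaining coordinate. Research on linear decision trees [15, 10, 7] counts the comparisons but disregards the running time. For optimization, it has produced the following bound.

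**Theorem 1.2.** [2] *For every $X\subseteq\{0,1\}^n$, a maximizer of $wx$ over $X$ can be found with $O(n\log^2 n\log|X|)$ comparisons.*

For exponentially large $X$ this bound is quadratic, and the algorithm need not run in polynomial time. Our main result achieves polynomial time and an almost linear number of comparisons together.

**Theorem 1.3.** *Let $P\subseteq[-\Delta,\Delta]^n$, $\Delta\ge1$, be a polytope with integer vertices, given by an oracle that maximizes rational linear functions over it. Put $N=\lceil n\log_2(2n\Delta)\rceil$. There is a randomized algorithm, linear in $w$, which for every $w\in\mathbb R^n$ returns a vertex that maximizes $wx$ with probability at least $2/3$. It makes $O(N\log^6N)$ comparisons. Its running time, its number of oracle calls and the encoding length of all coefficients it uses are polynomial in $N$.*

**Corollary 1.4.** *Suppose that linear optimization over a class of 0/1 polytopes is solvable in time polynomial in $n$ and the encoding length of the objective. Then it is solvable, with success probability at least $2/3$, by a randomized strongly polynomial linear algorithm with $O(n\log^7n)$ comparisons.*

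Taking the best of $r$ runs reduces the error probability to $3^{-r}$. The cube, with its $2^n$ possible answers, shows that $\Omega(n)$ comparisons are necessary.

**Matchings and related problems.** By Corollary 1.4, a maximum weight matching in a graph with $n$ edges can be found in randomized polynomial time with $O(n\log^7n)$ comparisons of real numbers. The same holds for weighted matroid intersection on $n$ elements, and for weighted stable sets in perfect graphs on $n$ nodes [6].

Our comparisons involve general linear forms, whereas those of Theorem 1.2 compare two feasible solutions. We obtain neither a deterministic algorithm nor a small exponent in the running time.

The idea of the proof is as follows. We follow the set of nearly optimal points of $P$ while the tolerance decreases. There are $O(N)$ relevant scales, so we cannot afford to read $n$ coordinates at each of them. But if a large part of the set survives a decrease of the tolerance, then $w$ is almost determined by the shape of the set. Section 3 shows how to recover $w$ efficiently in this case, at a cost proportional to the drop of a potential. Section 4 uses integrality to bound the total cost.

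Several ingredients have predecessors. The potential combines the logarithmic Laplace transform, used as a barrier in [1], with the idea of the $\ell$-position [4]. Controlling a covariance matrix through third moments is taken from stochastic localization [3]. Random projections serve as norm tests and units in [7]. A lattice volume that survives drops of dimension is used in [8], and our jumps over empty scales are analogous to the long steps of [20].

## 2 Linear algorithms

We use the machine of [9]. Besides its ordinary memory it has a storage for real numbers. These can be added, compared, and multiplied by numbers of the ordinary memory, but they cannot be read.

**Definition 2.1.** An algorithm is **linear in $w$** if it receives $w$ in this restricted storage.

Our algorithm uses this storage only to find the sign of $aw$ for rational vectors $a$. Each sign takes $O(n)$ operations and one comparison.

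We enlarge $N$, if necessary, so that it exceeds a suitable absolute constant. The letters $C,c$ denote positive absolute constants. The letter $\nu$ denotes a fixed power of $N$, which may change from one occurrence to the next. We write $\gamma$ for a standard Gaussian vector and put $\operatorname{osc}_B\theta=\max_{x\in B}\theta x-\min_{x\in B}\theta x$. Rounding is discussed at the end of Section 4.

Let $B$ be a rational polytope whose vertices have polynomial encoding length, given by an optimization oracle. By [6], we can optimize in polynomial time over its faces, its linear images and its intersections with half-spaces. We can also find affine hulls, optimal faces and dual solutions, and a point $y$ and an ellipsoid $\mathcal E$ with $y+\mathcal E\subseteq B\subseteq y+\nu\mathcal E$. By [13], we can sample in polynomial time from the density proportional to $e^{\theta x}$ on $B$, and estimate its covariance matrix within a factor of 2. For known data, none of this costs a comparison.

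Once a positive value $aw$ has been chosen as the *unit*, linear forms in $w$ can be compared with constants. A vector $\theta$ is *hidden* if its coordinates are known affine functions of $w$, measured in this unit. Three operations are available for hidden vectors.

- *Reading.* Binary search finds a polynomially bounded value $\theta y$ with inverse polynomial accuracy, using $O(\log N)$ comparisons.
- *Norm test.* Given $r>0$, draw $O(\log N)$ Gaussian vectors and accept if most of them satisfy $|\theta\gamma|\le r$. Except with probability $N^{-10}$, this accepts if $|\theta|\le r$ and rejects if $|\theta|\ge2r$.
- *Noisy copying*, described by the next claim.

**Claim 2.2.** *Given a hidden $\theta$ and a known $\tilde\theta$, we can produce a sample of $\theta+\gamma$ in the ordinary memory with $O((1+|\theta-\tilde\theta|^2)\log N)$ expected comparisons, up to the error specified in the proof.*

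*Proof.* Put $e=\theta-\tilde\theta$. Norm tests with $r=1,2,4,\dots$ give an $r$ with $|e|/2\le r\le1+2|e|$. Let $k=\lceil Cr^2\log N\rceil$ and $a=e/\sqrt k$.

Draw a Gaussian vector $\gamma$ and accept it with probability $\min(1,\exp(a\gamma-1))$. This takes one comparison with a random threshold, and the acceptance probability is bounded below by a constant. Without the truncation at 1, the accepted vector would be Gaussian with mean $a$ and identity covariance. Since $|a|^2\le4/(C\log N)$, the truncation changes this law by at most $N^{-10}$ in total variation. Add $k$ accepted vectors, divide by $\sqrt k$, and add $\tilde\theta$. □

Each elementary randomized call (a test, an estimate, or a single sample) can be coupled with an ideal one, which is always correct and samples exactly, so that the two differ with probability at most $N^{-10}$. We analyse the ideal versions and add up the errors at the end.

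## 3 Recovering a vector from a large cap

Let $B\subset\mathbb R^d$ be a convex body, $d\le N$, and put
$$\Lambda_B(\theta)=\log\int_Be^{\theta x}dx .$$
Let $\mu_\theta$ be the probability measure on $B$ with density proportional to $e^{\theta x}$. The first three derivatives of $\Lambda_B$ are the mean, the covariance matrix $H(\theta)$ and the third central moments of $\mu_\theta$. Fix $\lambda=c/\log^3N$ with a small $c$, and define
$$\Phi(B)=\min_S\big(\mathbb E\,\Lambda_B(S\gamma)-\lambda\log|\det S|\big),\tag{1}$$
where $S$ ranges over the invertible matrices. For $d=0$ we put $\Phi=0$.

**Theorem 3.1.** *Let $B$ be a full-dimensional polytope given as in Section 2, and let $\theta$ be hidden, with $\operatorname{osc}_B\theta\le N^{O(1)}$. Put*
$$B'=\{x\in B:\theta x\ge\max_B\theta-1\},\qquad\kappa=\Phi(B)-\Phi(B').$$
*In expected polynomial time and with $O((1+\kappa)\log^5N)$ expected comparisons, we can find $\tilde\theta$ such that $\operatorname{osc}_B(\theta-\tilde\theta)\le N^8$ with probability at least $1-N^{-10}$. The algorithm does not need to know $\kappa$.*

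We first establish some properties of $\Phi$. Call $B$ *balanced* if $S=I$ attains the minimum in (1).

**Claim 3.2.** *The minimum in (1) is attained by a unique positive definite matrix. The function $\Phi$ is monotone under inclusion, invariant under translation and additive on Cartesian products. Moreover,*
$$\Phi(TB)=\Phi(B)+(1+\lambda)\log|\det T|,\qquad\Phi([0,1])=O(1).\tag{2}$$
*If $S$ is a minimizer, then $S^{\top}B$ is balanced. A balanced body satisfies $\mathbb EH(\gamma)=\lambda I$, and all its widths lie between $\sqrt\lambda$ and $12d$.*

*Proof.* Let $W$ be the width of $S^{\top}B$ in a unit direction $v$. Integrate over the copies of $B$ shrunk by a factor of 4 towards the two extreme points in the direction $Sv$. This gives
$$\tfrac12\big(\Lambda_B(tSv)+\Lambda_B(-tSv)\big)\ge\Lambda_B(0)-d\log4+|t|W/4 .$$
By Jensen's inequality,
$$\mathbb E\Lambda_B(S\gamma)-\Lambda_B(0)\ge\max(0,\;W/6-d\log4).\tag{3}$$
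Hence the minimum exists, and $\Phi([0,1])=O(1)$. The objective depends only on $SS^{\top}$ and is strictly convex on positive definite matrices, which gives uniqueness.

Monotonicity and translation invariance are immediate. A change of variables gives the first formula in (2) and shows that $S^{\top}B$ is balanced. Additivity holds because $\Lambda$ is additive on products, and the determinant of a covariance matrix is at most the product of the determinants of its diagonal blocks.

For a balanced body, differentiation at $S=I$ and Gaussian integration by parts give $\lambda I=\mathbb E[\nabla\Lambda_B(\gamma)\gamma^{\top}]=\mathbb EH(\gamma)$. This implies the lower bound on the widths. By convexity,
$$\mathbb E\Lambda_B(\gamma)-\Lambda_B(0)\le\mathbb E[\gamma\cdot\nabla\Lambda_B(\gamma)]=\lambda d,$$
and (3) gives the upper bound. □

The next claim says that noise alone creates no direction of small variance. For it and for Theorem 3.1 we need the following known facts.

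- **(F1)** (Klartag [11].) A log-concave measure on $\mathbb R^d$, $d\le N$, with covariance $H$ satisfies $\operatorname{Var}f\le K\|H\|\,\mathbb E|\nabla f|^2$, where $K=C\log N$.
- **(F2)** (Klartag and Lehec [12].) A log-concave density on $\mathbb R^j$ with covariance $H$ is everywhere at most $C^j(\det H)^{-1/2}$.
- **(F3)** (Maurey and Pisier [17].) For a smooth Lipschitz map $f$ into a finite-dimensional normed space and $p\ge1$, we have $\mathbb E\|f(\gamma)-\mathbb Ef(\gamma)\|^p\le(\pi/2)^p\,\mathbb E\|\sum_i\gamma'_i\partial_if(\gamma)\|^p$, where $\gamma'$ is an independent copy of $\gamma$.
- **(F4)** (See [19].) For symmetric $d\times d$ matrices $T_i$ and $p\ge\max(1,\log d)$, we have $(\mathbb E\|\sum_i\gamma_iT_i\|^p)^{1/p}\le C\sqrt p\,\|\sum_iT_i^2\|^{1/2}$.

**Claim 3.3.** *If $B$ is balanced, then $H(\gamma)\succeq\lambda I/2$ with probability at least $1-1/N$.*

*Proof.* Let $x$ have the law $\mu_\theta$, translated to mean zero. For a unit vector $v$ put $M=\partial_vH=\mathbb E[(vx)\,xx^{\top}]$. By Cauchy–Schwarz and (F1),
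$$\|M\|_F^2=\mathbb E[(vx)\,x^{\top}Mx]\le\|H\|^{1/2}\big(4K\|H\|^2\|M\|_F^2\big)^{1/2}.$$
Thus $\|M\|_F^2\le4K\|H\|^3$, so $\|H(\theta)\|^{-1/2}$ is a $\sqrt K$-Lipschitz function of $\theta$. The third derivative is symmetric, so $\|M\|_F^2=v^{\top}\sum_i(\partial_iH)^2v$. Hence
$$\Big\|\sum_i(\partial_iH)^2\Big\|\le4K\|H\|^3.\tag{4}$$

We now use a continuity argument. For $0<t\le\lambda$, replace $\lambda$ by $t$ in (1) and let $S_t$ be the positive definite minimizer. Let $H_t$ be the random matrix $H(\gamma)$ of the body $S_tB$. The proof of Claim 3.2 gives $\mathbb EH_t=tI$ and $\|H_t\|\le144N^2$. Put $q(t)=\mathbb E\|H_t/t-I\|$.

By uniqueness and (3), $S_t$ is continuous in $t$, and so is $q$. The convex function $\mathbb E\Lambda_B(S\gamma)-\Lambda_B(0)$ is positive for $S\ne0$ and is at most $td$ at $S_t$. Hence $S_t\to0$ as $t\to0$. The covariance of $\mu_{S_t\gamma}$ then tends in mean to the fixed positive definite matrix $H(0)$, so $q(t)\to0$.

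Suppose that $q(t)\le1/2$. Then $\|H_t\|\le2t$ with probability at least $1/2$. Gaussian concentration of $\|H_t\|^{-1/2}$ about its median gives
$$\Pr(\|H_t\|>8t)\le\exp(-1/(16Kt)).$$
Let $p=\lceil\log_2N\rceil$. Since $t\le c/\log^3N$,
$$\mathbb E\|H_t\|^{3p/2}\le(8t)^{3p/2}+(144N^2)^{3p/2}e^{-1/(16Kt)}\le2(8t)^{3p/2}.$$
Now (F3), (F4) and (4) yield
$$\big(\mathbb E\|H_t-tI\|^p\big)^{1/p}\le C\sqrt{pK}\,t^{3/2}\le t/4.\tag{5}$$
So $q(t)\le1/2$ implies $q(t)\le1/4$. By continuity, (5) holds up to $t=\lambda$, and Markov's inequality finishes the proof. □

*Proof of Theorem 3.1.* First we make $B$ balanced. After ellipsoidal rounding, the width bounds show that the minimizer satisfies $\nu^{-1}I\preceq S\preceq\nu I$. On this set the objective is $\nu$-Lipschitz and $\nu^{-1}$-strongly convex. Its gradient is the symmetric part of $\mathbb E[x\gamma^{\top}]-\lambda S^{-1}$, where $x$ is drawn from $\mu_{S\gamma}$. Projected gradient descent with sampled gradients therefore finds $S$ with any inverse polynomial accuracy in polynomial time. The remaining error changes lengths negligibly and changes the law of the noise by at most $N^{-10}$ in total variation, so we count it among the sampling errors.

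We estimate $\eta=2^{-k}\theta,\,2^{-k+1}\theta,\dots,\theta/2$ in turn. Here $k=O(\log N)$ is chosen so that $|2^{-k}\theta|\le1$, which is possible by the lower bound on the widths. The first round starts from the estimate 0, and every later round from twice the previous result. A round has three steps.

1. Choose $t$ uniformly in $[1,2]$. Using the current estimate and Claim 2.2, obtain $\hat\eta=t\eta+\gamma$.
2. Compute $\hat H$ within a factor of 2 of $H(\hat\eta)$. Let $U$ be spanned by the eigenvectors of $\hat H$ with eigenvalue at most $c_1\lambda$, where $c_1$ is a small constant.
3. Read the coordinates of $\eta$ in an orthonormal basis of $U$ with accuracy $1/d$. The resulting vector $\tilde\eta\in U$ is the new estimate.

For the analysis put $f(t)=\Lambda_B(t\eta+\gamma)-t\max_B\eta$. This function is convex and nonincreasing, and $f(2)\ge\Lambda_{B'}(\gamma)-1$. Since $\Phi(B)=\mathbb E\Lambda_B(\gamma)$ and $\Phi(B')\le\mathbb E\Lambda_{B'}(\gamma)$,
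$$\mathbb E\,(f(0)-f(2))\le1+\kappa.\tag{6}$$

*The error.* We have $f''(t)=\eta^{\top}H(\hat\eta)\eta$ and $\int_1^2f''\le-f'(1)\le f(0)-f(1)$. The choice of $U$ gives $|\eta-\tilde\eta|^2\le1+2f''(t)/(c_1\lambda)$. By (6),
$$\mathbb E|\eta-\tilde\eta|^2=O((1+\kappa)/\lambda).\tag{7}$$

*The dimension of $U$.* The relative entropy of $\mu_{\hat\eta}$ with respect to $\mu_\gamma$ equals $tf'(t)+f(0)-f(t)$, which is at most $f(0)-f(2)$. Projecting both measures to $U$ does not increase it. Let $j=\dim U$, and suppose that the event of Claim 3.3 occurs. By (F2), the projection of $\mu_\gamma$ has density at most $(C/\lambda)^{j/2}$. The projection of $\mu_{\hat\eta}$ has covariance at most $2c_1\lambda I$, so its entropy is at most $\frac j2\log(4\pi ec_1\lambda)$. For small $c_1$, the relative entropy is therefore at least $j$. Hence $\mathbb E\dim U\le1+\kappa+d/N\le2+\kappa$.

By (7) for the preceding round, Step 1 makes $O((1+\kappa)\log^4N)$ expected comparisons. Step 3 makes $O((1+\kappa)\log N)$. There are $O(\log N)$ rounds, and we return twice the last estimate.

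Finally, $B'$ contains a translate of $N^{-O(1)}B$, so $\kappa=O(N\log N)$ by (2). By (7) and Markov's inequality, the last error exceeds $N^6$ with probability at most $N^{-10}$. The widths of $B$ are at most $12N$, which gives the stated accuracy. □

We shall also need that differences of $\Phi$ are stable under projections with a small kernel.

**Claim 3.4.** *Let $B'\subseteq B$ be convex bodies in $\mathbb R^d$ such that $B'$ contains a translate of $B/R$, where $R\ge2$. If the linear map $T$ has a $j$-dimensional kernel, then $\Phi(B)-\Phi(B')$ and $\Phi(TB)-\Phi(TB')$ differ by $O(j\log(dR))$.*

*Proof.* By (2), both differences are independent of the coordinates. So we may assume that $j\ge1$, that $B$ is in John position, and that $T$ is the orthogonal projection along a coordinate subspace $U$. After a translation, each of the two bodies lies between the centred balls of radii $1/\rho$ and $\rho$, where $\rho=2dR$. It suffices to show that $|\Phi(Y)-\Phi(TY)|=O(j\log\rho)$ for every such body $Y$.

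Let $V=[-2\rho,2\rho]^j\subset U$. We have $Y\subseteq TY\times V$ and $TY\times[0,1]^j\subseteq Y+V$. By Claim 3.2, it remains to prove that $\Phi(Y+V)\le\Phi(Y)+O(j\log\rho)$.

Put $Y_1=(1+1/d)Y$, so that $\Phi(Y_1)\le\Phi(Y)+2$. The body $Y+V$ is covered by $\rho^{O(j)}$ translates $Y_1+v$ with $v\in V$. Let $\xi=S\gamma$ be the optimal noise for $Y_1$. The width bound gives $\|S\|\le6d\rho$.

Write $\xi=\xi_0+\xi_1$, where $\xi_1$ is the conditional expectation of $\xi$ given its $U$-component. The two terms are independent, and $\xi_0\perp U$. Put $\xi'=\xi_0+\varepsilon\xi_1$ with $\varepsilon=\rho^{-C}$. By convexity and symmetry, $\mathbb E\Lambda_{Y_1}(\xi')\le\mathbb E\Lambda_{Y_1}(\xi)$. Moreover, $\mathbb E\max_{v\in V}\xi'v\le1$, and the passage from $\xi$ to $\xi'$ multiplies $|\det S|$ by $\varepsilon^j$. Using $\xi'$ as the noise for $Y+V$ proves the inequality. □

## 4 Reducing the number of comparisons

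We now prove Theorem 1.3. Fix an optimal vertex $x_0$, and call $g(x)=w(x_0-x)$ the *gap* of $x$. For a linear function $u$ and a scale $s>0$, let
$$K_u(s)=\{x\in P:ux\ge\max_Pu-s\},\qquad K(s)=K_w(s),\qquad Z(s)=K(s)-K(s).$$
If $x_u$ maximizes $u$ and $t\ge1$, then by convexity
$$K_u(s)\subseteq K_u(ts)\subseteq x_u+t(K_u(s)-x_u).\tag{8}$$
In particular, $Z(s)/s$ grows as $s$ decreases. We say that $u$ *fits at* $s$ if $\operatorname{osc}_{K_u(s)}(w-u)\le s/10$. By (8), it then fits at all larger scales.

**Claim 4.1.** *If $u$ fits at $s$, then $K(s/2)\subseteq K_u(s)\subseteq K(2s)$. If $\operatorname{osc}_{K(2s)}(w-u)\le s/10$, then $u$ fits at $s$.*

*Proof.* Let $u$ fit at $s$ and put $g_u(x)=u(x_u-x)$. By (8), $|(w-u)(x-x_u)|\le\max(s,g_u(x))/10$ on $P$. Taking $x=x_0$ gives $g(x_u)\le s/10$. Both inclusions now follow from $g(x)=g(x_u)+w(x_u-x)$. For the second statement, exchange the roles of $u$ and $w$ at the scale $2s$. This gives $K_u(s)\subseteq K(2s)$, so $u$ fits at $s$. □

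For the analysis, let $X(s)$ be the set of vertices with $g(x)\le2^{\lceil\log_2s\rceil}$, where gaps and scales are taken in the original units of $w$. Let $Q(s)$ be its convex hull, and let $L(s)$ be the linear span of $Q(s)-x_0$. Then
$$Q(s)\subseteq K(2s),\qquad K(t)\subseteq Q(s)+\tfrac ts\,(K(s)-x_0)\quad(t>0).\tag{9}$$
For the second inclusion, write a point of $K(t)$ as a convex combination of vertices. Replace each vertex $x\notin X(s)$ by $x_0$, and note that $\frac{s}{g(x)}(x-x_0)\in K(s)-x_0$.

Put $\delta=2^{-m}$ with $m=\lceil C_0\log N\rceil$. None of the factors $\nu$ below depends on $C_0$, and we choose $C_0$ so that $\nu\delta^{1/8}\le1/N$ for all of them. For centrally symmetric sets, $Y\approx Y'$ means that $\nu^{-1}Y\subseteq Y'\subseteq\nu Y$. For the moment, we abort the algorithm after $N^2$ comparisons.

### The algorithm

The algorithm works in *phases*. In each phase, $P$ denotes a face of the original polytope containing $x_0$, and the notation above refers to this face. We translate a vertex of $P$ to the origin and work in the linear span of $P$.

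At the start of a phase, round $P$ by an ellipsoid and draw a Gaussian vector $a$ in the corresponding coordinates. If $wa=0$, return any vertex of $P$. Otherwise take $|wa|$ as the unit. Except with probability $N^{-10}$, the value $|wa|$ is within a factor $\nu$ of $\operatorname{osc}_Pw$. So the returned vertex is optimal, or $u=0$ fits at a scale of $\nu$ units.

The phase keeps a list of vectors, initially empty. For each listed vector $a$ it stores a number $\omega_a$ with $|wa-\omega_a|\le\delta^4$. The phase consists of *stages*. A stage receives a scale $s$ and a known $u$ that fits at $\delta s$. Write $\tilde K=K_u(\delta s)$.

**Step 1: finding the long directions.** Round $K_u(s)$ and $\tilde K$ to obtain centred ellipsoids $\mathbb B\approx Z(s)$ and $\mathcal E\approx Z(\delta s)$. During the stage, lengths and orthogonality refer to the unit ball $\mathbb B$. Let $F$ be spanned by the axes of $\mathcal E$ of length at least $\delta^{1/2}$.

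**Step 2: completing the list.** Restrict the quadratic form $M=s^2\sum_aaa^{\top}$ of the list to $F^\perp$, and diagonalize it in an orthonormal basis. For each basis vector $y$ with eigenvalue below $\delta^{1/4}$, append $a=y/s$ to the list and read $wa$. Since $Z(s)/s$ only grows, all listed vectors satisfy $|sa|\le\nu$ in this and every later stage of the phase.

The projections of the vectors $sa$ now span $F^\perp$, with least singular value at least $\delta^{1/8}$. Hence there is a linear map $\alpha$, vanishing on $F$ and of norm at most $\delta^{-1/8}$, such that
$$\pi x:=x-\sum_a\alpha_a(x)\,sa\in F .$$
Put $\ell x=s\sum_a\alpha_a(x)\omega_a$ and $w'x=w\pi x+\ell x$. Then $\pi$ is a projection onto $F$, and
$$\|\pi\|\le\nu\delta^{-1/8},\qquad|(w-w')x|\le\delta^{7/2}s|x|.\tag{10}$$

**Step 3: passing to the next scale.** Let $Tx=(\pi x,\ell x)$. On the image of $T$, define the hidden vector $\theta$ by $\theta(Tx)=w'x/(\delta^3s)$. Its oscillation on $T\tilde K$ is at most $3\delta^{-2}$. Apply Theorem 3.1 to $T\tilde K$, and put $u^+x=\delta^3s\,\tilde\theta(Tx)$. By (10), $\operatorname{osc}_{\tilde K}(w-u^+)\le\nu\delta^3s$. By Claim 4.1, $u^+$ fits at $\delta^2s$.

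**Step 4: trying to jump.** Let $y_0$ be the centre of a rounding ellipsoid of $\pi\tilde K$. Find a linear function $\varphi$ on $F$ minimizing
$$\max_{x\in P}(\ell x+\varphi\pi x)-\varphi y_0,\tag{11}$$
and put $v=\ell+\varphi\pi$. This problem is the dual of $\max\{\ell x:x\in P,\ \pi x=y_0\}$.

To *test a scale* $t$, round $K_v(t)$ and apply a norm test to $w-v$. We choose the threshold so that the test accepts if $\operatorname{osc}_{K_v(t)}(w-v)\le t/\nu$, and accepts only if $v$ fits at $t$.

Let $t_k=2^{-k}\delta^2s$. If $t_{4N}$ is accepted, take $k=4N$. Otherwise find by bisection a $k\ge0$ such that $t_{k+1}$ is rejected and either $k=0$ or $t_k$ is accepted. The next stage has scale $t_k/\delta$. It uses $u^+$ if $k=0$, and $v$ otherwise.

**Step 5: passing to a face.** If $k=4N$, let $t=t_k$ and let $G$ be the face of $P$ maximizing $v$. Return to the standard Euclidean structure, and let $\bar x$ denote the projection of $x$ to the affine hull of $G$. Check by linear optimization whether all coordinates of $x-\bar x$ have absolute value below $2^{-N}/n$ on $K_v(8t)$. If so, start a new phase with $G$.

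To justify Step 5, note that an integer point outside the affine hull of $G$ has distance at least $(2\Delta\sqrt n)^{-n}\ge2^{-N}$ from it. Thus all vertices of $P$ in $K_v(8t)$ lie in $G$. By Claim 4.1, $G\subseteq K(2t)$ and $K(4t)\subseteq K_v(8t)$. So the vertex set of $G$ is exactly $X(2t)$, and $x_0\in G$. The face is proper, because $2t<\operatorname{osc}_Pw$. There are therefore at most $n+1$ phases.

### The number of comparisons

Let $\mathcal C$ be the chain formed by the sets $X(s)$ of the original polytope. By the preceding paragraph, the sets $X(s)$ of all later phases belong to $\mathcal C$ too.

This chain has $O(N)$ members, which is a form of Goemans' lemma [18]. Indeed, from $2p$ members we get $p$ vertices with positive gaps, each at most half the previous one. The $2^p$ subset sums of their vectors $x-x_0$ are distinct, so $2^p\le(4p\Delta+1)^n$.

We use the following observation repeatedly. Within a phase, the scale drops by a factor of at least $1/\delta$ from stage to stage. The vertex set of the next phase is contained in $X(\delta^4s)$ for the last scale $s$. Hence *each link of $\mathcal C$ lies between $X(s)$ and $X(\delta^4s)$ for only $O(1)$ stages*. So, for a monotone function on $\mathcal C$, the drops over these intervals sum to at most a constant times its range.

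For each $Y\in\mathcal C$, choose a basis of maximum volume among the vectors $x-x_0$, $x\in Y$. The other such vectors have coefficients in $[-1,1]$ in this basis. Let $A(Y)=\sum zz^{\top}$, summed over the vectors chosen for all members of $\mathcal C$ contained in $Y$. This sum has at most $\nu$ terms.

From the chosen vectors select a sequence $z_1,z_2,\dots$ such that, for each $Y$, an initial segment occurs in the sum $A(Y)$ and forms a basis of its range. Coordinates in these bases will be called *$z$-coordinates*.

Write $A(s)=A(X(s))$ and, within a phase, define
$$D(s)=\sum_{k\ge0}4^{-k}A(2^ks).$$
For a positive semidefinite matrix $A$, let $\mathcal E(A)$ be the ellipsoid with support function $(y^{\top}Ay)^{1/2}$. Let $|\cdot|_A$ be the norm on the range of $A$ with this unit ball. Then
$$\mathcal E(A(s))\approx Q(s)-Q(s),\qquad\mathcal E(D(s))\approx Z(s).\tag{12}$$
The first relation follows from the choice of the bases. For the second, both support functions are within a factor $\nu$ of
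$$\max_x|y(x-x_0)|\min(1,s/g(x)),$$
where $x$ ranges over the vertices. For $Z(s)$ this follows from the decomposition used for (9). For $D(s)$ it follows from the first relation and by summing a geometric series for each term $zz^{\top}$.

The next claim is the main use of integrality.

**Claim 4.2.** *To each stage one can assign a subspace $L^\circ\subseteq L(\delta s)$ with*
$$L^\circ\cap\mathbb B\subseteq\nu\,(Q(\delta s)-Q(\delta s)),\tag{13}$$
*so that the numbers $e=\dim L(s)-\dim L^\circ$ sum to $O(N)$ over all stages.*

*Proof.* Let $\psi(s)$ be the logarithm of the determinant of $A(s)$ on $L(s)$ in $z$-coordinates. In these coordinates $A(s)\succeq I$. Independent integer vectors span a parallelepiped of volume at least 1, so
$$0\le\psi\le n\log(\nu\Delta^2)=O(N).$$

Let $s'\le s$, and consider the eigenvalues of $|\cdot|^2_{A(s')}$ relative to $|\cdot|^2_{A(s)}$ on $L(s')$. They are at least 1, and
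$$\text{the sum of their logarithms is at most }\psi(s)-\psi(s').\tag{14}$$
To see this, take the diagonal block of $A(s)$ belonging to the coordinates outside $L(s')$. Its determinant is at least 1. Its Schur complement describes the section $\mathcal E(A(s))\cap L(s')$, and therefore has determinant at most $e^{\psi(s)}$. This proves (14), and shows that $\psi$ is monotone.

Let $\alpha_i$ be the nonzero eigenvalues of $D(s)^{-1}A(s)$. Their reciprocals are the eigenvalues of $|\cdot|^2_{A(s)}$ relative to $|\cdot|^2_{D(s)}$ on $L(s)$. Since $D(s)\succeq\frac43A(s)$, we have $\alpha_i\le3/4$. Put
$$\chi(s)=\sum_i\log\frac3{4\alpha_i}\ge0,\qquad b(s)=|\{i:\alpha_i\le1/4\}|.$$
We show that
$$\chi(s/2)\le\chi(s)-b(s)\log2+\psi(s)-\psi(s/2)\tag{15}$$
by making four changes in turn.

1. Replace $D(s)$ by $A(s)+D(s)/4$. Each $\alpha_i$ becomes $\alpha_i/(\alpha_i+1/4)$. This lies in $[\alpha_i,3/4]$, and is at least $2\alpha_i$ if $\alpha_i\le1/4$.
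2. Restrict both norms to $L(s/2)$. All terms of the sum are nonnegative, so by interlacing it does not increase.
3. Replace the first norm by $|\cdot|_{A(s/2)}$. By (14), this adds at most $\psi(s)-\psi(s/2)$.
4. Replace $A(s)+D(s)/4$ by the smaller matrix $D(s/2)=A(s/2)+D(s)/4$. This does not increase the sum.

In each phase, $\chi(s)=0$ for large $s$, and the scales of the stages lie in one geometric progression of ratio 2. Summing (15) along this progression, and then over the phases, gives $\sum b(s)=O(N)$ over all stages.

On a subspace of $L(s)$ of codimension $b(s)$ we have $|x|_{A(s)}\le2|x|_{D(s)}$. By (14), on a subspace of $L(\delta s)$ of codimension at most $\psi(s)-\psi(\delta s)$ we have $|x|_{A(\delta s)}\le2|x|_{A(s)}$. Let $L^\circ$ be the intersection of these two subspaces. Then (13) follows from (12), and
$$e\le b(s)+\psi(s)-\psi(\delta s)+\dim L(s)-\dim L(\delta s).$$
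The right-hand sides sum to $O(N)$. □

**Claim 4.3.** *Altogether $O(N)$ vectors are appended to the lists.*

*Proof.* Consider the space $L(s)^\perp$ of linear functions that vanish on $L(s)$. Let $\Omega$ be the logarithm of the determinant of the form $\delta^{1/4}D(s)+M$ relative to $\delta^{1/4}D(s)$ on this space. Since $M\preceq\nu D(s)$,
$$0\le\Omega\le O(m)\,(\dim P-\dim L(s)).$$
Hence the final values of $\Omega$ in the phases sum to $O(mn)$.

Between two stages of a phase, the forms $D(s)/s^2$ and $M/s^2$ do not change on the old space $L(s)^\perp$, and the space can only grow. By interlacing, $\Omega$ does not decrease.

Suppose that a stage appends $k$ vectors, and let $y$ be a unit vector in their span. Since $y\in F^\perp$, we have $\operatorname{osc}_{Q(\delta s)}y\le\nu\delta^{1/2}$. By (13), the component of $y$ in $L^\circ$ has length at most $\nu\delta^{1/2}$. So this span has a subspace of dimension at least $k-e$ whose unit vectors $y$ are within $\nu\delta^{1/2}$ of their projections $y'$ to $L(s)^\perp$.

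The value of $\delta^{1/4}D(s)+M$ at such a $y'$ is at most $\nu\delta^{1/4}$ before Step 2, and at least $1/2$ after it. The form decreases nowhere, so $\Omega$ grows by at least $(k-e)\log\delta^{-1/8}$. Summing gives $\sum k\le\sum e+O(n)=O(N)$. □

We next describe the projected cap. By the choice of $F$, by (9) and by (10),
$$y_0+\nu^{-1}\delta^{1/2}(\mathbb B\cap F)\subseteq\pi\tilde K\subseteq\pi Q(s)+\nu\delta^{7/8}(\mathbb B\cap F).$$
Comparing support functions, we obtain
$$y_0+\nu^{-1}\delta^{1/2}(\mathbb B\cap F)\subseteq\pi Q(s),\qquad\pi\tilde K-y_0\subseteq(1+1/N)(\pi Q(s)-y_0).\tag{16}$$
In particular, $\pi$ maps $L(s)$ onto $F$. By (13), the ellipsoid $\mathcal E$ has at least $\dim L^\circ$ axes of length at least $1/\nu$. So $\dim F\ge\dim L^\circ$, and
$$\dim(L(s)\cap\ker\pi)\le e.\tag{17}$$

**Claim 4.4.** *There are $O(N)$ stages.*

*Proof.* Call a stage *quiet* if $e=0$ and $X(s)=X(\delta^4s)$. By Claim 4.2 and the bound on $|\mathcal C|$, only $O(N)$ stages are not quiet.

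Consider a quiet stage. Write $Q=Q(s)$ and $L=L(s)$, and let $\sigma\le2\delta^4s$ be the largest gap on $Q$. By (16) and (17), $\pi$ maps $L$ bijectively to $F$. As $Q$ has diameter at most $\nu$, the inverse has norm at most $\nu\delta^{-1/2}$. Hence the projection $p=(\pi|_L)^{-1}\pi$ onto $L$ has norm at most $\nu\delta^{-5/8}$.

Put $v_0=\ell(I-p)=w'(I-p)$. This function vanishes on $L$ and has the form $\ell+\varphi_0\pi$. By (13), $|wx|\le\nu\sigma|x|$ on $L$. Since $w-v_0=wp+(w-w')(I-p)$, (10) gives $|(w-v_0)x|\le\delta^2s|x|$ for all $x$.

A vertex $x\notin Q$ satisfies $|x-x_0|\le\nu g(x)/s$, and so $|(w-v_0)(x-x_0)|\le\delta g(x)$. For $x\in Q$ the same quantity is at most $\sigma$. It follows that $Q$ is exactly the face maximizing $v_0$, and that
$$\operatorname{osc}_{K(2t)}(w-v_0)\le2\sigma+4\delta t\qquad(t>0).\tag{18}$$

The value of (11) at $\varphi$ exceeds its value at $\varphi_0$ by at least $\max_{x\in Q}(\varphi-\varphi_0)(\pi x-y_0)$. By (16), $y_0$ is an interior point of $\pi Q$. So $\varphi_0$ is the only minimizer, and Step 4 finds $v=v_0$.

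By (18) and Claim 4.1, every scale $t\ge\sigma/\delta$ is accepted. If $k<4N$, then $t_{k+1}<\sigma/\delta$, so all later scales $s'$ of the phase are below $2\sigma/\delta^2$. Then $X(\delta^4s')\ne X(s)$ for all of them. If $k=4N$ and $t=t_k$, then $G=Q$ and
$$K_v(8t)\subseteq K(16t)\subseteq Q+16\cdot2^{-4N}(P-x_0).$$
So the check in Step 5 succeeds and the phase ends.

Thus different quiet stages of a phase have different sets $X(s)$. There are at most $|\mathcal C|+n$ quiet stages in all. □

**Claim 4.5.** *The values $\kappa$ in the applications of Theorem 3.1 sum to $O(N\log N)$.*

*Proof.* We evaluate $\Phi$ on the convex hull of a member of $\mathcal C$ in $z$-coordinates. Let $Q'\subseteq Q$ be two such hulls, with dimensions differing by $j$, and put $Q''=(1-\delta^4)Q'+\delta^4Q$. The polytope $Q$ contains the simplex spanned at $x_0$ by its basis vectors. Hence $Q''$ contains a translate of $(1-\delta^4)Q'\times[0,\delta^4/n]^j$, and Claim 3.2 gives
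$$\Phi(Q)\ge\Phi(Q'')\ge\Phi(Q')-1-O(mj).\tag{19}$$

For a large constant $C$, the function $\Gamma(Q)=\Phi(Q)+Cm\dim Q$ is therefore monotone along the chain. (For $j=0$ use the monotonicity of $\Phi$.) It is nonnegative, because $Q$ contains a cube of side $1/n$. It is at most $O(N+mn)$: the body lies in a Euclidean cube of side $2\Delta\sqrt n$, and the passage to $z$-coordinates does not increase volume.

Now consider a stage, and take $Q=Q(s)$, $Q'=Q(\delta^4s)$ and $K'=K(\delta^3s/2)$. By (10), $TK'$ lies in the cap $B'$ of Theorem 3.1. We have $Q''\subseteq K'\subseteq\tilde K$, and by (8) the body $K'$ contains a translate of $\delta^2\tilde K/4$. Hence
$$\begin{aligned}
\kappa&\le\Phi(T\tilde K)-\Phi(TK')\\
&\le\Phi(\pi\tilde K)-\Phi(\pi K')+O(m)&&\text{by Claim 3.4}\\
&\le\Phi(\pi Q)-\Phi(\pi Q'')+O(m)&&\text{by (16) and (2)}\\
&\le\Phi(Q)-\Phi(Q'')+O(m(1+e))&&\text{by Claim 3.4 and (17)}\\
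&\le\Gamma(Q)-\Gamma(Q')+O(m(1+e))&&\text{by (19).}
\end{aligned}$$
The differences of $\Gamma$ sum to $O(N+mn)$. The other terms sum to $O(mN)$ by Claims 4.2 and 4.4. □

We can now add up the comparisons. Step 2 makes $O(N\log N)$ in total by Claim 4.3, and Step 4 makes $O(N\log^2N)$ by Claim 4.4. Conditionally on the past, Step 3 makes $O((1+\kappa)\log^5N)$ in expectation. Claims 4.4 and 4.5 hold along every run up to its first failure, so the expected total up to that point is $O(N\log^6N)$.

There are at most $N^3$ randomized calls, including the choices of units and the applications of Theorem 3.1. Each fails with probability at most $N^{-10}$. We now lower the cutoff from $N^2$ comparisons to a suitable multiple of $N\log^6N$, and return an arbitrary vertex if it is reached. By Markov's inequality, the result is optimal with probability at least $2/3$.

Finally, we bound the size of the numbers. There are at most $N^2$ stages, so all scales lie between $2^{-O(N^3)}$ and $N^{O(1)}$ units. Every face contains a ball of radius $2^{-O(N)}$ in its affine hull. Hence all the coordinate changes have condition number $2^{O(N^3)}$.

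We use coordinates in an integer basis of the span of the current face. We round $u$, the list, the ellipsoids, a basis of $F$, the coefficients of $\pi$ in this basis, $\ell$ and $y_0$ to $N^4$ binary digits. The inequalities used above have enough slack to absorb these errors, as well as those of approximate eigenvectors and discretized Gaussians. Problem (11) and Step 5 are solved exactly for the rounded data. Their analysis uses only (10), (13), (16), (17) and the definition $w'=w\pi+\ell$, all of which remain valid.

So the data passed from stage to stage have a fixed polynomial length. Each stage then takes polynomial time and polynomially many oracle calls, by the tools of Section 2 and Theorem 3.1. This proves Theorem 1.3. Corollary 1.4 is the case $\Delta=1$. □
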